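\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prb}[thm]{Problem}
\newtheorem{df}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pj}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}
\newcommand{\ep}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\an}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}

\begin{document}
\title{Robust Sampling of Gaussian Mixtures with Unequal Covariances:\\ A Trichotomy}
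\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that we can evaluate a log-density on $\R^d$ that is uniformly close to that of a mixture of $m$ Gaussians. Ge, Lee and Risteski gave a polynomial-time sampler for such targets when the components have a common covariance, and an exponential lower bound when one covariance is twice another. We ask which covariances can be allowed together.

The answer depends on the spectra of the precision matrices. Suppose that each component has one of two given spectra, with unknown center, weight and orientation. If the two traces differ, the query complexity is $e^{\Theta(d)}$. If the traces agree and one spectrum majorizes the other, it is $e^{\Theta(\sqrt{d\log m})}$ for $d^2\le m\le e^d$. In every other case there is a polynomial-time sampler. The classification extends to any finite set of spectra none of which is a convex combination of the others. When $m$ is fixed, equality of the traces is enough for polynomially many queries.

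The algorithm also applies to continuous families. It samples in polynomial time from well-conditioned Gaussians that have only two numbers in common, their entropy and their Fisher information. Neither number suffices alone.
\end{abstract}

\tableofcontents

\section{Introduction}

A sampler for a multimodal distribution has to discover the modes. If it sees the density only through point evaluations, one mode may be concealed by the tails of the others. Some structural assumption is needed to prevent this.

The standard assumption comes from Ge, Lee and Risteski \cite{GLR}, who require the components of a mixture to be translates of one strongly log-concave density. Their simulated tempering algorithm runs in polynomial time and tolerates bounded perturbations of the log-density. They complement it with a lower bound: for a perturbed mixture of $N(0,2I)$ and $N(u,I)$, every algorithm needs $e^{\Omega(d)}$ queries \cite[Theorem F.1]{GLR}.

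The two components in that example differ in every respect. One is narrower in all directions, has lower entropy, and has higher Fisher information. So the example does not tell us which difference causes the difficulty. Experience with tempering points to entropy, because heating distorts the weights of components with different volumes \cite{WSH}. We show that for general algorithms the first obstruction is instead the Fisher information. When it is constant, there remains a weaker obstruction, governed by majorization. When both are absent, sampling is easy, even if the volumes differ exponentially.

\subsection{Problem statement}

Fix $\kappa\ge1$, and let $\cK$ be the set of symmetric $d\times d$ matrices with $I\preceq A\preceq\kappa I$. For $\theta=(\mu,A)\in\R^d\times\cK$, let $p_\theta=e^{-q_\theta}$ be the density of $N(\mu,A^{-1})$. Its Fisher information $\E|\nabla q_\theta|^2$ equals $\tr A$. Its entropy is $-\frac12\ln\det A$ plus a constant.

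\begin{prb}\label{p:main}
We are given $d\ge2$, $m\ge1$, $D\ge3$, $\Delta\ge0$, $\ep\in(0,\frac12)$, a closed family $\cA\subseteq\cK$, and query access to a measurable $f:\R^d\to\R$. We are promised that
\[
\|f-\wt f-c_*\|_\infty\le\Delta,\qquad \wt f=-\ln\sum_{i=1}^m w_ip_{\theta_i},\qquad\theta_i=(\mu_i,A_i),
\]
for an unknown constant $c_*$, probability vector $w$, centers $|\mu_i|\le D$, and precision matrices $A_i\in\cA$. Output a point whose law is within total variation distance $\ep$ of $p\propto e^{-f}$.
\end{prb}

The \emph{query complexity} is the smallest worst-case number of queries made by a randomized algorithm that solves this problem. We assume neither separation nor a lower bound on the weights.

\subsection{Our results}

A \emph{spectrum} is a nonincreasing vector $a\in[1,\kappa]^n$. We keep $n$ fixed and let $d=nN$ grow, with $N$ even. A matrix has spectrum $a$ if it is an orthogonal conjugate of $\diag(a)\otimes I_N$. For a set $\cS$ of spectra, $\cA(\cS)$ denotes the family of all matrices whose spectrum lies in $\cS$. Recall that $a$ \emph{majorizes} $b$, written $b\prec a$, if $b_1+\dots+b_k\le a_1+\dots+a_k$ for all $k$, with equality at $k=n$. Unsorted vectors are sorted before this comparison.

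\begin{thm}[Main, for two spectra]\label{t:two}
Let $a\ne b$ be spectra and $\cA=\cA(\{a,b\})$. Fix $\Delta\in(0,1]$ and $\ep=\frac14$, and let $D=d$ and $d^2\le m\le e^d$.
\begin{enumerate}
\item If $\sum a_k\ne\sum b_k$, the query complexity is $e^{\Theta(d)}$.
\item If $a\prec b$ or $b\prec a$, the query complexity is $e^{\Theta(\sqrt{d\ln m})}$.
\item Otherwise, Problem~\ref{p:main} can be solved in time $\poly(m,d)$.
\end{enumerate}
\end{thm}

The following pairs illustrate the three cases.
\begin{center}
\begin{tabular}{ccccc}
$a$&$b$&equal entropy&equal Fisher information&complexity\\\hline
$(4,1)$&$(2,2)$&yes&no&$e^{\Theta(d)}$\\
$(3,1)$&$(2,2)$&no&yes&$e^{\Theta(\sqrt{d\ln m})}$\\
$(5,2,2)$&$(4,4,1)$&no&yes&$\poly(m,d)$
\end{tabular}
\end{center}
The first lower bound needs only $n+1$ components. The second needs a growing number of them: for each fixed $m$, every family of constant trace can be sampled with polynomially many queries (Theorem~\ref{t:query}).

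Our polynomial-time algorithm is not restricted to finitely many spectra.

\begin{thm}[Equal entropy and Fisher information]\label{t:ef}
Fix $\kappa$ and $\Delta$. If $\tr A$ and $\det A$ are both constant on $\cA$, then Problem~\ref{p:main} can be solved in time $\poly(m,d,\frac1\ep,\ln D)$.
\end{thm}

Thus two equations replace the $d(d+1)/2$ equations that express equality of the covariances. The first two rows of the table show that neither can be dropped.

\section{Overview of algorithms}

Both of our algorithms construct a short list of parameters that approximates every component of non-negligible weight. They then use the corresponding Gaussians as an importance sampling proposal. They differ in how they build the list.

\subsection{Envelope fitting}

The heat flow takes the component $\theta=(\mu,A)$ to
\[
\nu_{\theta,s}=N(\mu,A^{-1}+sI).
\]
For large $s$ all these measures are close to each other, so an arbitrary guess approximates every component. We query $f$ at samples from the heated guesses, choose $m$ new Gaussians that form the tightest rejection envelope at the queried points, and halve $s$. The fitting step is not known to be efficient, and we use this algorithm only to bound query complexity.

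\subsubsection{Prior work on tempering and the heat flow}

Zhou \cite{Zhou} gives polynomial mixing bounds for simulated tempering with Metropolis moves on mixtures of translates. With unequal variances, ordinary tempering can be exponentially slow \cite{WSH}. Several remedies use information about where the modes are. These include weight-preserving tempering \cite{TRR} and the warm-start sampler of Lee and Santana-Gijzen \cite{LS}. Rudzis \cite{Rud} treats two isotropic Gaussians with wells of nearly equal depth, using a reference measure adapted to the line through their means. Without such information, Vacher, Chehab and Korba \cite{VCK} handle general Gaussian mixtures with polynomial query complexity in fixed dimension.

The heat flow is singled out as the ideal form of tempering in \cite[Remark 7.2]{GLR}. Chen, Liu and Yang \cite{CLY} prove a spectral gap for an ideal sampler along this path, with unequal variances allowed. Both statements presuppose access to the smoothed density or its score, which our oracle does not supply. Repeatedly refitting a mixture proposal is a familiar idea in adaptive importance sampling \cite{CDGMR}.

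\subsection{Tilted exploration}

The heat flow alone does not give us a polynomial bound when $m$ grows. To look for a precision matrix $B$, we add more noise in the directions where $B$ is smaller than its competitors. The next definition says that such directions exist. We write $\an{A,B}=\tr(AB)$.

\begin{df}\label{d:curved}
A family $\cA$ is \emph{$K$-curved} if its members have equal trace and there is a map $W$ from $\cK$ to the symmetric matrices, with $0\preceq W\preceq I$, such that for all $A,B\in\cA$ and $\wh B\in\cK$,
\[
\an{A-B,W(B)}\ge\frac1K\|A-B\|_F^2,\qquad \|W(\wh B)-W(B)\|_F\le K\|\wh B-B\|_F .
\]
\end{df}

For a curved family we first find the precision matrices, by querying far from the origin. A \emph{probe} at $x$, with step $h$, forms the matrix with entries
\[
h^{-2}\big(f(x+he_k+he_l)-f(x+he_k)-f(x+he_l)+f(x)\big)
\]
and returns its Frobenius projection onto $\cK$. We then locate the centers, one scale at a time.

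\subsubsection{Prior work on the ingredients}

Gradient estimation by Gaussian smoothing is standard in derivative-free optimization \cite{NS}. Concentration of quadratic forms is used to tell apart components with Frobenius-separated covariances when learning mixtures from samples; see for example \cite{CKS}. The final step of both algorithms is Rubin's sampling/importance resampling \cite{Rub}.

\subsection{Main algorithms}

Let $s_0$ be the smallest power of two exceeding $D^2+\kappa^2d$. The remaining parameters are chosen in the proofs. To \emph{resample} from a list, let $\pi$ be the uniform mixture of its Gaussians, draw independent points from $\pi$, and return one of them with probability proportional to $e^{-f}/\pi$.

\begin{algorithm}[h!]
\caption{Envelope fitting}\label{a:env}
\begin{algorithmic}
\State Let $\wh\theta_1=\dots=\wh\theta_m=(0,A)$ for an arbitrary $A\in\cA$.
\For{$s=s_0,s_0/2,\dots,1$}
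\State Draw $M$ points from each $\nu_{\wh\theta_j,s}$, and query $f$ on the resulting set $\mathcal X$.
\State Choose new $\wh\theta_1,\dots,\wh\theta_m\in\{|\mu|\le D\}\times\cA$ minimizing $\max_{x\in\mathcal X}\big(\min_jq_{\wh\theta_j}(x)-f(x)\big)$.
\EndFor
\State Resample from $\wh\theta_1,\dots,\wh\theta_m$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h!]
\caption{Sampler for curved families}\label{a:poly}
\begin{algorithmic}
\State \textbf{Stage 1.} Let $\cB$ consist of the result of one probe at $x\sim N(0,R^2I)$.
\For{$\gamma=2^{-J},\dots,\frac12,1$, where $J=\lceil\log_2(\kappa\sqrt d)\rceil$}
\State For each $\wh A\in\cB$, probe at $M$ points drawn from $N(0,R^2(I+\gamma W(\wh A)))$.
\State Add each result in turn to $\cB$ if $|\cB|<m$ and its Frobenius distance from $\cB$ exceeds $1$.
\EndFor
\State \textbf{Stage 2.} For each $\wh A\in\cB$, set $\cY=\{0\}$ and run the following loop.
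\For{$s=s_0,s_0/2,\dots,1$}
\State Let $\Sigma=\wh A^{-1}+s(I+W(\wh A))$. For each $y_0\in\cY$, draw $M$ points $y\sim N(y_0,\Sigma/2)$.
\State For each $y$, let $\wh G(y)$ average $2\Sigma^{-1}z\,(f(y+z)-f(y))$ over $M$ draws $z\sim N(0,\Sigma/2)$.
\State Score each \emph{candidate} $y'=y-\wh A^{-1}\wh G(y)$ by averaging $f$ over $M^2$ draws from $N(y',\Sigma)$.
\State Empty $\cY$. Up to $m$ times, move the remaining candidate of lowest score into $\cY$,
\State \qquad and delete all candidates within distance $2C_4\sqrt{s\ell}$ of it.
\EndFor
\State Resample from the list of all pairs $(y,\wh A)$ with $\wh A\in\cB$ and $y$ in the final set $\cY$ for $\wh A$.
\end{algorithmic}
\end{algorithm}

\section{Overview of the proof techniques}

A component $\theta=(\mu,B)$ can be detected at $x$ when $q_\theta(x)$ is smaller than the other potentials. All our arguments estimate how often this happens.

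\medskip\noindent\textbf{Step 1:} Compare two potentials under $\nu_{\theta,s}$. For $\theta'=(\mu',A)$, the difference $q_{\theta'}-q_\theta$ has mean
\[
\KL(p_\theta\|p_{\theta'})+\tfrac s2\tr(A-B).
\]
This is where the Fisher information enters. If the traces agree, the mean is nonnegative. The quadratic part fluctuates by about $s\sqrt{d\ln m}$ over $m$ competitors.

\medskip\noindent\textbf{Step 2:} Change measure. By Step 1, $\theta$ prevails over all guesses whose squared distance from it exceeds about $s\sqrt{d\ln m}$. From a guess at that distance, we reach a typical point of $\nu_{\theta,s}$ with probability $e^{-O(\sqrt{d\ln m})}$. This allows an induction over scales (Section~\ref{s:env}).

\medskip\noindent\textbf{Step 3:} Use curvature. The tilt $\gamma W(B)$ adds a term of order $s\gamma\|A-B\|_F^2$ to the mean. This absorbs the fluctuation once $\|A-B\|_F$ exceeds about $\sqrt{\ln m}/\gamma$. Each change of measure then costs only $m^{O(1)}$ (Section~\ref{s:poly}).

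\medskip\noindent\textbf{Step 4:} Show that the fluctuation in Step 1 is a real obstacle. If the spectrum of $B$ is strictly majorized, then $B$ remains in the convex hull of $\cA$ under small traceless perturbations on a large subspace $V$. Using $m$ components, we undercut $x^\top Bx$ by a multiple of $\sqrt{\ln m/d}\,|x_V|^2$ at every $x$. A Gaussian with precision $B$ and a random center in $V$ is then hard to find (Section~\ref{s:lower}).

\subsection{Comparison to earlier bounds}

Our lower bounds use the device of \cite[Appendix F]{GLR}, which is to erase a randomly placed component wherever it is dominated. The new part is the construction of the dominating mixture, since no single component dominates in our examples. He and Zhang \cite{HZ} obtain matching exponential bounds for the much larger class of log-smooth densities with bounded second moment. We know of no earlier classification by covariance, and of no earlier intermediate rate for this problem.

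Problem~\ref{p:main} constrains only the values of the perturbation, whereas \cite{GLR} also bound two of its derivatives. Our algorithms therefore need less. Our hard instances are smooth and remain hard with derivative queries, but we do not claim that they satisfy those uniform derivative bounds. In two respects our running time is weaker than that of \cite{GLR}: the degree of the polynomial depends on $\kappa$ and $K$, and the dependence on the perturbation is $e^{O(\Delta+\Delta^2)}$ instead of $e^{O(\Delta)}$.

\section{Theorem statements}

Let
\begin{equation}\label{e:ell}
\ell=2\Delta+\ln\frac{100\,md\ln D}{\ep},
\end{equation}
so that $e^{O(\ell)}=\poly(m,d,\frac1\ep,\ln D,e^\Delta)$. Constants $c,C$, and those implicit in $O$, $\lesssim$ and $\asymp$, depend only on $\kappa$, and on $K$ or $\cS$ when these are present. A constant $C_m$ may also depend on $m$. Running times are in the real arithmetic model, with elementary functions, Gaussian samples and symmetric eigendecompositions available.

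\begin{thm}[Query upper bounds]\label{t:query}
Let $T=\max_{A,B\in\cA}\tr(A-B)$. Algorithm~\ref{a:env} solves Problem~\ref{p:main} with $\exp(O(\ell+\sqrt{d\ell}+T))$ queries. If $T=0$, then $\exp(C_m\ell)$ queries also suffice.
\end{thm}

\begin{thm}[Polynomial time]\label{t:poly}
If $\cA$ is $K$-curved, Algorithm~\ref{a:poly} solves Problem~\ref{p:main} with $\exp(O(\ell+\Delta^2))$ queries, arithmetic operations and evaluations of $W$.
\end{thm}

\begin{thm}[Main theorem]\label{t:main}
Let $\cS$ be a finite set of spectra and $\cA=\cA(\cS)$. There is a constant $C_0$ such that the following holds for all large $d$, with $\ep=\frac14$, $2e^{-d}\le\Delta\le1$, $C_0\sqrt d\le D\le e^d$ and $m\le e^d$.
\begin{enumerate}
\item[(a)] If the members of $\cS$ do not all have the same sum, the query complexity is $e^{\Theta(d)}$ for $m\ge n+1$.
\end{enumerate}
If they all have the same sum, the query complexity is at most $d^{C_m}$, and moreover:
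\begin{enumerate}
\item[(b)] If there are $b\in\cS$ and $a\in\conv\cS$ with $b\prec a$ and $b\ne a$, the query complexity is $e^{\Theta(\sqrt{d\ln m})}$ for $m\ge d^2$.
\item[(c)] If no $b\in\cS$ is majorized by a point of $\conv(\cS\setminus\{b\})$, there is a sampler with running time $\poly(m,d)$.
\end{enumerate}
\end{thm}

The three cases are exhaustive whenever no member of $\cS$ is a convex combination of the others. In particular, Theorem~\ref{t:two} is the case $|\cS|=2$.

\section{Sampling from a list of approximate components}

Our algorithms are unaffected by adding a constant to $f$, so we assume $c_*=0$. We also discard components of weight zero. Call component $i$ \emph{heavy} if $w_i\ge e^{-\ell}$. Then
\begin{equation}\label{e:sandwich}
\min_jq_{\theta_j}-\Delta\le f\le q_{\theta_i}+\ell+\Delta\qquad\text{for every heavy }i.
\end{equation}

For $\theta=(\mu,B)$ and $\theta'=(\mu',A)$ in $\R^d\times\cK$, put $\|\theta-\theta'\|^2=|\mu-\mu'|^2+\|A-B\|_F^2$. The eigenvalues $\lambda_k$ of $B^{-1/2}AB^{-1/2}$ lie in $[1/\kappa,\kappa]$, where $\lambda-1-\ln\lambda\asymp(\lambda-1)^2$. Hence
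\begin{equation}\label{e:kl}
\KL(p_\theta\|p_{\theta'})=\tfrac12(\mu-\mu')^\top A(\mu-\mu')+\tfrac12\sum_k(\lambda_k-1-\ln\lambda_k)\asymp\|\theta-\theta'\|^2 .
\end{equation}
The polynomial $q_{\theta'}-q_\theta$ has Hessian $A-B$, and its gradient at $\mu$ has norm at most $\kappa|\mu-\mu'|$. In particular, for $\Gamma\succeq0$,
\begin{equation}\label{e:mean}
\E_{N(\mu,B^{-1}+\Gamma)}[q_{\theta'}-q_\theta]=\KL(p_\theta\|p_{\theta'})+\tfrac12\an{A-B,\Gamma}.
\end{equation}
We will repeatedly use two standard Gaussian estimates from Appendix~\ref{s:calc}: concentration of quadratic polynomials (Lemma~\ref{l:quad}) and change of measure (Lemma~\ref{l:change}).

\begin{lem}\label{l:resample}
Let $\Lambda\ge\ell$. Suppose that a list of $k$ elements of $\R^d\times\cK$ contains, for each heavy $i$, some $\wh\theta$ with $\|\wh\theta-\theta_i\|^2\le\Lambda$. Then resampling with $ke^{O(\Lambda)}$ points has total variation error at most $\ep/2$.
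\end{lem}

\begin{proof}
Let $L=ke^{C\Lambda}$. By Lemma~\ref{l:change}, $p_{\theta_i}\{p_{\theta_i}>L\pi\}\le e^{-\ell}$ for heavy $i$. The other components have total weight at most $me^{-\ell}$. Since $p\le e^{2\Delta}\sum_iw_ip_{\theta_i}$, with $L'=e^{2\Delta}L$ we get
\[
\int(p-L'\pi)_+\le e^{2\Delta}\sum_iw_i\int(p_{\theta_i}-L\pi)_+\le2me^{2\Delta-\ell}\le\frac\ep{50}.
\]
Thus $\omega=p/\pi$ satisfies $p\{\omega>2L'\}\le\ep/25$. With $M'$ points, Jensen's inequality bounds the output density from below:
\[
M'\pi(x)\,\E\frac{\omega(x)}{\omega(x)+\sum_{j=2}^{M'}\omega(x_j)}\ge p(x)\frac{M'}{M'+\omega(x)} .
\]
The error is therefore at most $\E_p\frac{\omega}{M'+\omega}\le\frac{2L'}{M'}+\frac\ep{25}$. Take $M'=\lceil10L'/\ep\rceil$.
\end{proof}

\section{Analysis of envelope fitting}\label{s:env}

\begin{df}
Let $\Lambda\ge\ell$. The family $\cA$ is \emph{$\Lambda$-visible} if the following holds. Whenever $s\ge1$ and $\theta,\theta'_1,\dots,\theta'_m\in\R^d\times\cA$ satisfy $\|\theta'_j-\theta\|^2>s\Lambda$ for all $j$, we have
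\[
\nu_{\theta,s}\big\{\min_jq_{\theta'_j}>q_\theta+2\ell\big\}\ge e^{-\Lambda}.
\]
\end{df}

\begin{lem}\label{l:env}
If $\cA$ is $\Lambda$-visible, then Algorithm~\ref{a:env} solves Problem~\ref{p:main} with $e^{O(\Lambda)}$ queries.
\end{lem}

\begin{proof}
We show that after round $s$, every heavy $\theta_i$ is within squared distance $s\Lambda$ of the list. At the start of the round some $\wh\theta$ in the list has $\|\wh\theta-\theta_i\|^2\le2s\Lambda$, by induction or by the choice of $s_0$. By Lemma~\ref{l:change}, every set of $\nu_{\theta_i,s}$-measure at least $e^{-\Lambda}$ has $\nu_{\wh\theta,s}$-measure at least $\alpha=e^{-C\Lambda}$.

Let $\mathcal G$ be the class of intersections of $m$ sets $\{P>0\}$, where each $P$ is a polynomial of degree at most two. Its VC dimension is $v=O(md^2\ln(2m))$. The $\epsilon$-net theorem says that $O((v\ln\frac2\alpha+\ln\frac1\delta)/\alpha)$ independent samples meet every member of $\mathcal G$ of measure at least $\alpha$, with probability at least $1-\delta$. See \cite{HW,BEHW} for both facts. There are $e^{O(\ell)}$ rounds and at most $m$ heavy components. So for a suitable $M=e^{O(\Lambda)}$, the following holds for all rounds and all heavy $i$ with probability at least $1-\ep/2$: the set $\mathcal X$ meets every $G\in\mathcal G$ with $\nu_{\theta_i,s}(G)\ge e^{-\Lambda}$.

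Suppose that all the new $\wh\theta_j$ satisfy $\|\wh\theta_j-\theta_i\|^2>s\Lambda$. By visibility, some $x\in\mathcal X$ has $\min_jq_{\wh\theta_j}(x)>q_{\theta_i}(x)+2\ell$. By the upper bound in \eqref{e:sandwich}, the objective value of the new list exceeds $\ell-\Delta\ge\Delta$. But by the lower bound in \eqref{e:sandwich}, the true parameters have objective value at most $\Delta$. This contradicts minimality and completes the induction. After the round $s=1$, apply Lemma~\ref{l:resample}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:query}]
It remains to verify visibility. Write $\theta=(\mu,B)$, $r_j=\|\theta_j'-\theta\|$ and $X_j=q_{\theta'_j}-q_\theta$. Let $H_j$ be the Hessian of $X_j$, so that $\|H_j\|_{\rm op}\le\kappa$ and $\|H_j\|_F\le\kappa\sqrt d$.

Under $\nu_{\theta,s}$ we have $\E X_j\ge cr_j^2-sT/2$, by \eqref{e:kl} and \eqref{e:mean}. By Lemma~\ref{l:quad}, with probability at least $1-me^{-\ell}\ge\frac12$, all $j$ satisfy
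\[
X_j\ge cr_j^2-C\big(sT+s\sqrt{d\ell}+r_j\sqrt{s\ell}+s\ell\big)\ge\tfrac c2r_j^2-C's\big(T+\sqrt{d\ell}+\ell\big).
\]
Hence $\cA$ is $\Lambda$-visible for some $\Lambda=O(T+\sqrt{d\ell}+\ell)$.

Now let $T=0$. Represent a sample of $\nu_{\theta,s}$ as $\mu+B^{-1/2}g'+\sqrt s\,g$, where $g,g'$ are independent standard Gaussians. Write
\[
X_j=\tfrac s2g^\top H_jg+Y_j .
\]
The quadratic polynomial $Y_j(g,g')$ has mean $\KL(p_\theta\|p_{\theta'_j})\ge cr_j^2$. Its Hessian has Frobenius norm $O(\sqrt s\,r_j)$ and operator norm $O(\sqrt s)$. Its gradient at the origin has norm $O(\sqrt s\,r_j)$. By Lemma~\ref{l:quad}, $Y_j\ge\frac c2r_j^2-Cst$ for all $j$, outside an event of probability $me^{-t}$.

The $H_j$ are traceless. By Lemma~\ref{l:ball}, with probability at least $d^{-C_m}$ we have $|g^\top H_jg|\le C_m\ln d$ for all $j$. Take $t=(C_m+1)\ell$. Then both conclusions hold together with probability at least $\frac12d^{-C_m}$, and they give $X_j\ge\frac c2r_j^2-C_m's\ell$. So $\cA$ is $C_m''\ell$-visible.
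\end{proof}

\section{Polynomial time for curved families}\label{s:poly}

In this section $\cA$ is $K$-curved, and we increase $\ell$ by $\Delta^2$. Lemma~\ref{l:resample} and \eqref{e:sandwich} remain valid with this larger value. In Algorithm~\ref{a:poly} take
\[
M=\lceil e^{C_*\ell}\rceil,\qquad R=DM^2,\qquad h=2d\sqrt\ell,
\]
where the constant $C_*$ is chosen last. ``With high probability'' means that the failure probability, summed over the whole run, is below $\ep/10$ when $C_*$ is large enough. We abbreviate $q_i=q_{\theta_i}$, and put $\phi_i=q_i-\ln w_i$.

\subsection{Finding the precision matrices}

\begin{lem}\label{l:stage1}
With high probability, every element of $\cB$ is within Frobenius distance $1/d$ of some $A_j$, and the precision matrix of every heavy component is within Frobenius distance $O(\sqrt\ell)$ of $\cB$.
\end{lem}

\begin{proof}
\emph{Probes are accurate.} We have $|f-\min_i\phi_i|\le\Delta+\ln m\le\ell$. Call a probe \emph{clean} if each difference $\phi_i-\phi_j$ has the same sign at all the points that it queries. If a probe at $x$ is clean and $i$ minimizes $\phi_i(x)$, its result is within $4\ell d/h^2=1/d$ of $A_i$.

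Every probe location is drawn from a Gaussian with covariance at least $R^2I$. Fix an offset $v$ with $|v|\le2h$, and condition on the line $x+\R v$. The position of $x$ on this line is Gaussian with variance at least $R^2$. On the line, $\phi_i-\phi_j$ either vanishes identically or has at most two roots. So its signs at $x$ and $x+v$ differ with probability $O(h/R)$. There are $e^{O(\ell)}M$ probes and $R\ge M^2$, so all of them are clean with high probability.

In that event, two results close to the same $A_i$ are within $2/d\le1$ of each other. The restriction $|\cB|<m$ therefore never blocks an insertion, and every result ends up within distance $1$ of $\cB$.

\emph{The right tilt exposes a heavy component.} Let $\theta_*=(\mu_*,B)$ be heavy, with potential $q_*$. Let $x\sim N(0,R^2(I+\gamma W(B)))$. Put $X_i=q_i-q_*$ and $a_i=\|A_i-B\|_F$. Since $R^2\ge D^2+d$, we have $|X_i(0)|\lesssim R^2$ and $|\nabla X_i(0)|\lesssim R$. Curvature gives $\E X_i\ge R^2(\gamma a_i^2/(2K)-C)$. By Lemma~\ref{l:quad}, with probability at least $\frac12$,
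\[
X_i(x)\ge R^2\Big(\frac{\gamma a_i^2}{2K}-Ca_i\sqrt\ell-C\ell\Big)\qquad\text{for all }i.
\]
An index $i$ minimizing $\phi_i(x)$ has $X_i(x)\le\ell$, because $\theta_*$ is heavy. On the event above it therefore satisfies $a_i\le C_1\sqrt\ell/\gamma$.

\emph{Induction on $\gamma$.} Let $C_2=C_1+2$. We claim that after round $\gamma$, the matrix $B$ is within $C_2\sqrt\ell/\gamma$ of $\cB$. Before the round, some $\wh A\in\cB$ satisfies $\|\wh A-B\|_F\le2C_2\sqrt\ell/\gamma$, by induction or by the choice of $J$. Then $\gamma\|W(\wh A)-W(B)\|_F\lesssim\sqrt\ell$. By Lemma~\ref{l:change}, the event in the previous paragraph has probability $e^{-O(\ell)}$ under $N(0,R^2(I+\gamma W(\wh A)))$. With high probability one of the $M$ probes falls in it. Afterwards $B$ is within $C_1\sqrt\ell/\gamma+2$ of $\cB$, which proves the claim. The last round has $\gamma=1$.
\end{proof}

\subsection{Finding the centers}

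Assume the conclusion of Lemma~\ref{l:stage1}. Fix a heavy component $\theta_*=(\mu_*,B)$ and a matrix $\wh A\in\cB$ with $\|\wh A-B\|_F^2\lesssim\ell$. From now on let $a_i=\|A_i-\wh A\|_F$. We first observe that
\begin{equation}\label{e:curv}
ca_i^2-C\le\an{A_i-\wh A,\,I+W(\wh A)}\le Ca_i^2+C .
\end{equation}
Indeed, choose $A_j$ within $1/d$ of $\wh A$. All the matrices involved have Frobenius norm $O(\sqrt d)$, so replacing $\wh A$ by $A_j$ changes each term by $O(1)$. After the replacement, the identity contributes nothing and the lower bound is Definition~\ref{d:curved}. For the upper bound, $\an{A_i-A_j,W(A_i)}\le0$ gives
\[
\an{A_i-A_j,W(A_j)}\le\an{A_i-A_j,W(A_j)-W(A_i)}\le K\|A_i-A_j\|_F^2 .
\]

Fix a round $s$ of Stage 2, and note that $sI\preceq\Sigma\preceq3sI$. For $y\in\R^d$ and $x\sim N(y,\Sigma)$, define
\[
F(y)=\E f(x)-\E q_{(y,\wh A)}(x),\qquad r_i^2=|y-\mu_i|^2+sa_i^2 .
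\]
The subtracted term does not depend on $y$. Thus $F(y)$ is the expected score of $y$, up to a common shift. Given $x$, let $\iota$ be a random index with $\Pj(\iota=i\mid x)=e^{\wt f(x)-\phi_i(x)}$. Its entropy is $\E[\phi_\iota(x)\mid x]-\wt f(x)$, and this is at most $\ln m$. Therefore
\begin{equation}\label{e:post}
f(x)\ge\E[q_\iota(x)\mid x]-\ell,\qquad\text{and also}\qquad\nabla\wt f(x)=\E[\nabla q_\iota(x)\mid x].
\end{equation}

The next lemma shows that the score behaves like a squared distance to the centers.

\begin{lem}\label{l:score}
For every $y$, we have $c\,\E r_\iota^2-Cs\ell\le F(y)\le C(|y-\mu_*|^2+s\ell)$.
\end{lem}

\begin{proof}
Let $X_i=q_i(x)-q_{(y,\wh A)}(x)$. By \eqref{e:kl}, \eqref{e:mean} and \eqref{e:curv},
\[
2cr_i^2-Cs\le\E X_i\le Cr_i^2+Cs .
\]
The upper bound for the component $\theta_*$, together with \eqref{e:sandwich}, gives the upper bound on $F$.

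For the lower bound, apply Lemma~\ref{l:quad} with $V=Csr_i^2$ and $\lambda=c'/s$, where $c'$ is so small that $\lambda V\le cr_i^2$. This gives $\E e^{\lambda(cr_i^2-X_i)}\le C$ for each $i$. By Jensen's inequality,
\[
\E\max_i(cr_i^2-X_i)\le\lambda^{-1}\ln(Cm)\lesssim s\ell .
\]
Now \eqref{e:post} gives $F(y)\ge\E X_\iota-\ell\ge c\,\E r_\iota^2-Cs\ell$.
\end{proof}

\begin{lem}\label{l:newton}
If $y\sim N(\mu_*,\Sigma/2)$, then $\E|y-\wh A^{-1}\wh G(y)-\mu_*|\lesssim\sqrt{s\ell}$.
\end{lem}

\begin{proof}
Since $\wh A\succeq I$, it suffices to bound $\E|\wh G(y)-\wh A(y-\mu_*)|$. There are three sources of error.

First, \eqref{e:sandwich} gives $|f(x)|\lesssim|x-\mu_*|^2+d+\ell$. So each of the $M$ terms averaged in $\wh G(y)$ has second moment $O(\frac ds(sd+\ell)^2)=O(sd^3\ell^2)$. As $M\ge d^3\ell^2$, replacing $\wh G(y)$ by its conditional mean given $y$ costs $O(\sqrt s)$.

Second, replacing $f$ by $\wt f$ in that conditional mean changes it by at most
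\[
\Delta\sup_{|v|=1}\E|2v^\top\Sigma^{-1}z|\le\Delta\sqrt{2/s}\le\sqrt{2\ell}.
\]
By Gaussian integration by parts, the conditional mean then equals $\E_z\nabla\wt f(y+z)$.

Third, put $x=y+z\sim N(\mu_*,\Sigma)$. By Jensen's inequality and \eqref{e:post},
\begin{align*}
\E\big|\E_z\nabla\wt f(y+z)-\wh A(y-\mu_*)\big|&\le\E\big|\nabla q_\iota(x)-\wh A(x-\mu_*)\big|\\
&\le\E\big|(A_\iota-\wh A)(x-\mu_*)\big|+\kappa\,\E|\mu_\iota-\mu_*| .
\end{align*}
For fixed $i$, the quantity $|(A_i-\wh A)(x-\mu_*)|$ has mean at most $\sqrt{3s}\,a_i$, and it is an $O(\sqrt s)$-Lipschitz function of a standard Gaussian. By Gaussian concentration,
\[
\E\max_i\big(|(A_i-\wh A)(x-\mu_*)|-\sqrt{3s}\,a_i\big)\lesssim\sqrt{s\ell}.
\]
The third error is thus $O(\E r_\iota+\sqrt{s\ell})$, with $r_\iota$ defined at the point $\mu_*$. Lemma~\ref{l:score} at that point gives $\E r_\iota^2\lesssim s\ell$.
\end{proof}

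\begin{lem}\label{l:stage2}
There are constants $C_4,C_5$ such that, with high probability, after each round $s$ the set $\cY$ contains a point within $C_5\sqrt{s\ell}$ of $\mu_*$.
\end{lem}

\begin{proof}
\emph{A good candidate appears.} By Lemma~\ref{l:newton} and Markov's inequality, there are a constant $C_3$ and a set of $N(\mu_*,\Sigma/2)$-measure at least $\frac12$ with the following property. Each $y$ in the set produces, with probability at least $\frac12$, a candidate within $C_3\sqrt{s\ell}$ of $\mu_*$. At the start of the round some $y_0\in\cY$ is within $C_5\sqrt{2s\ell}$ of $\mu_*$, by induction or by the choice of $s_0$. By Lemma~\ref{l:change}, the set has $N(y_0,\Sigma/2)$-measure $e^{-O(\ell)}$. So with high probability there is a candidate $y_*$ within $C_3\sqrt{s\ell}$ of $\mu_*$.

\emph{The scores are accurate.} For any $y$ and $x\sim N(y,\Sigma)$, the Gaussian Poincar\'e inequality, \eqref{e:post} and Lemma~\ref{l:score} give
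\[
\Var f(x)\lesssim\Delta^2+s\,\E|x-\mu_\iota|^2\lesssim s\big(sd+s\ell+|F(y)|\big).
\]
Let $\wh F$ be the score, shifted in the same way as $F$. By Chebyshev's inequality,
\[
|\wh F(y)-F(y)|\le s+\tfrac12|F(y)|
\]
except with probability $O((d+\ell)/M^2)$. There are $e^{O(\ell)}M$ candidates, so with high probability this holds for all of them.

\emph{Pruning keeps a good point.} Lemma~\ref{l:score} gives $|F(y_*)|\lesssim s\ell$. Hence every candidate $y$ with $\wh F(y)\le\wh F(y_*)$ has $F(y)\le Cs\ell$. By the same lemma, each such $y$ is within $C_4\sqrt{s\ell}$ of one of the true centers, for a constant $C_4$ that we now fix.

Suppose that $y_*$ were neither selected nor deleted. Then $m$ points were selected, all with scores at most that of $y_*$. Together with $y_*$ they form $m+1$ points at pairwise distances greater than $2C_4\sqrt{s\ell}$, each within $C_4\sqrt{s\ell}$ of one of at most $m$ centers. This is impossible. So some selected point is within $(2C_4+C_3)\sqrt{s\ell}$ of $\mu_*$.

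Neither $C_3$ nor $C_4$ depends on $C_5$, so we may take $C_5=2C_4+C_3+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:poly}]
The final list has at most $m^2$ elements. By Lemmas~\ref{l:stage1} and~\ref{l:stage2}, with probability at least $1-\ep/2$ it contains an element within squared distance $O(\ell)$ of each heavy component. Apply Lemma~\ref{l:resample}. The total cost is $e^{O(\ell)}$ for the enlarged value of $\ell$.
\end{proof}

\section{Lower bounds}\label{s:lower}

The parameters in this section are those of Theorem~\ref{t:main}, and $D_0=C_0\sqrt d$. We use the standard cap bound: if $u$ is uniform on the unit sphere of $\R^k$, then $\Pj(x\cdot u>t|x|)\le e^{-kt^2/2}$ for $t>0$. We also use that the logarithm of the normalizing constant of each $p_\theta$ is $O(d)$.

\subsection{Hiding one component}

\begin{lem}\label{l:hide}
Let $p_0$ be a fixed mixture of at most $m-1$ centered Gaussians with precision matrices in $\cA$. Let $\theta$ be a random element of $\{|\mu|\le D\}\times\cA$. Suppose that
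\[
\Pj\big(p_\theta(x)\ge e^{-d}p_0(x)\big)\le\alpha\qquad\text{for every }x\in\R^d .
\]
Then the query complexity is at least $\frac1{5\alpha}-1$. This holds even if $f$ is smooth and a query returns all of its derivatives.
\end{lem}

\begin{proof}
Let $\chi:\R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Define $f_\theta$ by
\[
e^{-f_\theta}=\tfrac12p_0+\tfrac12\chi(e^dp_\theta/p_0)\,p_\theta .
\]
The ratio of $\frac12(p_0+p_\theta)$ to $e^{-f_\theta}$ lies in $[1,1+2e^{-d}]$, so $f_\theta$ is a valid input. Outside the closed set $U_\theta=\{p_\theta\ge e^{-d}p_0\}$, it coincides with the valid input $f_0=-\ln(p_0/2)$. We have $p_\theta\{p_\theta<2e^{-d}p_0\}\le2e^{-d}$ and $\int e^{-f_\theta}\le1$. So the target gives $U_\theta$ mass at least $\frac12(1-2e^{-d})\ge0.45$.

Run an algorithm with at most $Q$ queries on $f_0$, independently of $\theta$. With probability at least $1-(Q+1)\alpha$, its queries and its output all avoid $U_\theta$. In that event the run on $f_\theta$ with the same randomness is identical. Hence for some $\theta$, the output on $f_\theta$ lies in $U_\theta$ with probability at most $(Q+1)\alpha$. Accuracy $\frac14$ forces this to be at least $\frac15$.
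\end{proof}

\subsection{Different traces}

\begin{lem}\label{l:trace}
In case (a) of Theorem~\ref{t:main}, the query complexity is $e^{\Omega(d)}$.
\end{lem}

\begin{proof}
Let $a,b\in\cS$ have average entries $\bar a<\bar b$. The $n$ cyclic shifts of $a$ give $n$ diagonal matrices in $\cA$ whose average is $\bar aI$. Let $p_0$ be the uniform mixture of the corresponding centered Gaussians. At each $x$, one of the $n$ quadratic forms is at most their average, so
\[
-\ln p_0(x)\le\tfrac12\bar a|x|^2+Cd .
\]
Let $\theta=(\mu,B)$, where $\mu$ is uniform on the sphere of radius $D_0$ and $B$ is an independent uniformly rotated matrix with spectrum $b$. Put $b'=(\bar a+\bar b)/2$ and $t=1-\bar a/b'>0$. Fix $x$. By concentration of measure on the sphere and the cap bound, with probability at least $1-e^{-cd}$ we have both
\[
(x-\mu)^\top B(x-\mu)\ge b'|x-\mu|^2\qquad\text{and}\qquad x\cdot\mu\le t|x|D_0 .
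\]
The second inequality gives $|x-\mu|^2\ge(1-t)(|x|^2+D_0^2)$. Hence $q_\theta(x)\ge\frac12\bar a(|x|^2+D_0^2)-Cd$, and
\[
\ln\frac{p_\theta(x)}{p_0(x)}\le-\tfrac12D_0^2+Cd<-d
\]
if $C_0$ is large. Apply Lemma~\ref{l:hide}.
\end{proof}

\subsection{A majorized spectrum}

Assume that we are in case (b), with $b\prec a\in\conv\cS$ and $b\ne a$. Let $B=\diag(b)\otimes I_N$. We use two classical descriptions of majorization \cite{MOA}. For vectors with equal sums, $b\prec a$ holds if and only if $\sum_k(b_k-t)_+\le\sum_k(a_k-t)_+$ for all $t\in\R$. It also holds if and only if $b$ is a convex combination of permutations of $a$.

A \emph{balanced reflection} of an $N$-dimensional subspace $V$ is a symmetric matrix that vanishes on $V^\perp$ and has eigenvalues $\pm1$ on $V$, each with multiplicity $N/2$.

\begin{lem}\label{l:room}
There are an index $k$ and a constant $\zeta>0$ with the following property. Let $V\subseteq\R^d$ be the $k$th block of $N$ coordinates. For every balanced reflection $J$ of $V$, the matrix $B+\zeta J$ is a convex combination of at most $2n+1$ members of $\cA$.
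\end{lem}

\begin{proof}
The function $g(t)=\sum_k(a_k-t)_+-\sum_k(b_k-t)_+$ is continuous and nonnegative, and it vanishes for large $|t|$. It is not identically zero, because $a$ and $b$ are distinct sorted vectors. It is convex on each interval of $\R\setminus\{b_1,\dots,b_n\}$. Hence $g(b_k)>0$ for some $k$.

Let $a^{(2)},b^{(2)}\in\R^{2n}$ list each entry of $a$ and $b$ twice. In $b^{(2)}$, replace two copies of $b_k$ by $b_k+\zeta$ and $b_k-\zeta$, and call the result $b^\zeta$. This increases $\sum_j(b^{(2)}_j-t)_+$ by $(\zeta-|t-b_k|)_+$. For small $\zeta$, the increase is at most $2g(t)$ for all $t$. So $b^\zeta\prec a^{(2)}$.

It follows that $b^\zeta$ is a convex combination of permutations of doubled members of $\cS$. By Carath\'eodory's theorem, $2n+1$ of them suffice. In a suitable orthonormal basis $B+\zeta J=\diag(b^\zeta)\otimes I_{N/2}$. Reading the convex combination in this basis proves the lemma.
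\end{proof}

\begin{lem}\label{l:cover}
Let $d^2\le m\le e^d$, $t=\frac14\sqrt{(\ln m)/d}$ and $L=\lfloor\frac{m-1}{2n+1}\rfloor$. For large $d$, there are balanced reflections $J_1,\dots,J_L$ of $V$ such that $\min_ly^\top J_ly\le-\frac t2|y|^2$ for all $y\in V$.
\end{lem}

\begin{proof}
Choose the $J_l$ independently and uniformly. For a unit vector $y\in V$, the variable $(1+y^\top J_ly)/2$ has law $\mathrm{Beta}(N/4,N/4)$. So $y^\top J_ly$ has density $c_N(1-v^2)^{N/4-1}$ on $[-1,1]$, where $c_N\gtrsim\sqrt N$. We have $t\le\frac14$, and $1-v^2\ge e^{-2v^2}$ for $|v|\le\frac12$. Integrating over $[-t-N^{-1/2},-t]$ gives
\[
\Pj(y^\top J_ly\le-t)\ge ce^{-Nt^2}\ge cm^{-1/16}.
\]
The unit sphere of $V$ has a $t/4$-net of size at most $(12/t)^N\le e^{Cd\ln d}$. The probability that some net point has $y^\top J_ly>-t$ for every $l$ is at most
\[
\exp(Cd\ln d-cm^{15/16}).
\]
This is less than one, since $m\ge d^2$. Finally, $y\mapsto y^\top J_ly$ is $2$-Lipschitz on the sphere, so passing from the net to all unit vectors loses at most $t/2$.
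\end{proof}

\begin{lem}\label{l:major}
In case (b) of Theorem~\ref{t:main}, the query complexity is $e^{\Omega(\sqrt{d\ln m})}$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{l:room} to each $J_l$ from Lemma~\ref{l:cover}. This gives at most $m-1$ matrices in $\cA$. Let $p_0$ be the uniform mixture of the corresponding centered Gaussians. Put $\delta=\zeta t/2$, and let $x_V$ be the projection of $x$ onto $V$. For each $x$, one of these matrices satisfies $x^\top Ax\le x^\top Bx-\delta|x_V|^2$. Since $\ln m\le d$,
\[
-\ln p_0(x)\le\tfrac12x^\top Bx-\tfrac12\delta|x_V|^2+Cd .
\]
Let $\theta=(\mu,B)$, with $\mu$ uniform on the sphere of radius $D_0$ in $V$. As $B\mu=b_k\mu$,
\[
\ln\frac{p_\theta(x)}{p_0(x)}\le b_k\,x_V\cdot\mu-\tfrac12b_kD_0^2-\tfrac12\delta|x_V|^2+Cd .
\]
By the cap bound, $x_V\cdot\mu\le\sqrt{\delta/(2b_k)}\,|x_V|D_0$ except with probability
\[
\alpha=e^{-N\delta/(4b_k)}=e^{-\Omega(\sqrt{d\ln m})}.
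\]
When this inequality holds, $b_k\,x_V\cdot\mu\le\frac12\delta|x_V|^2+\frac14b_kD_0^2$. The log-ratio is then at most $-\frac14D_0^2+Cd$, which is less than $-d$ if $C_0$ is large. Apply Lemma~\ref{l:hide}.
\end{proof}

\section{Proof of main theorem}

It remains to identify the curved families.

\begin{lem}\label{l:types}
In case (c) of Theorem~\ref{t:main}, $\cA(\cS)$ is $K$-curved with $K$ independent of $d$, and $W$ can be computed in polynomial time.
\end{lem}

\begin{proof}
Fix $b\in\cS$, and let $P_b$ be the convex hull of all permutations of the other spectra. Every point of $P_b$ is majorized by the corresponding convex combination of the sorted vectors. So $b\notin P_b$, and there is $v\in\R^n$ with
\[
v\cdot b>\max_{a\in P_b}v\cdot a .
\]
(If $\cS=\{b\}$, take $v=b$.) The right side is a symmetric convex function of $v$. The strict inequality therefore survives if we sort $v$, then average it over each run of equal entries of $b$, and then add a small positive multiple of $b$. Rescale so that $\|v\|_\infty\le1$. Now $v_k=\psi_b(b_k)$ for a piecewise linear function $\psi_b:\R\to\R$ whose slopes lie in some interval $[c,C]$ with $c>0$. For $B$ with spectrum $b$, define
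\[
W(B)=\tfrac12(I-\psi_b(B)).
\]
Then $0\preceq W(B)\preceq I$. Since the traces agree, $\an{A-B,W(B)}=\frac12\an{B-A,\psi_b(B)}$ for $A\in\cA$.

We use the trace inequality: for symmetric $X$ and $Y$, $\an{X,Y}$ is at most the inner product of their sorted eigenvalue vectors. If $A$ has spectrum $a\ne b$, it gives
\[
\an{B-A,\psi_b(B)}\ge N(v\cdot b-v\cdot a)\gtrsim d\gtrsim\|A-B\|_F^2 .
\]
If $A$ has spectrum $b$, apply it to $\psi_b(B)-cB$, which is a nondecreasing function of $B$. Using $\|A\|_F=\|B\|_F$, we get
\[
\an{B-A,\psi_b(B)}\ge c\an{B-A,B}=\tfrac c2\|A-B\|_F^2 .
\]

Next we check that $W$ is Lipschitz on $\cA$. If $A$ and $B$ have eigenpairs $(\alpha_k,u_k)$ and $(\beta_l,u'_l)$, then
\[
\|\psi_b(A)-\psi_b(B)\|_F^2=\sum_{k,l}(\psi_b(\alpha_k)-\psi_b(\beta_l))^2(u_k\cdot u'_l)^2\le C^2\|A-B\|_F^2 .
\]
This handles equal spectra. For different spectra, the trace inequality gives $\|A-B\|_F\gtrsim\sqrt d$, while $\|W(A)-W(B)\|_F\le\sqrt d$.

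Finally, for $\wh B\in\cK$ set $W(\wh B)=W(B')$, where $B'$ is a nearest point of $\cA$. By the trace inequality, $B'$ is found by diagonalizing $\wh B$ and trying each spectrum in place of its sorted eigenvalues. For every $B\in\cA$ we have $\|B'-B\|_F\le2\|\wh B-B\|_F$. This gives the second inequality of Definition~\ref{d:curved}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
For these parameters $\ell=O(\ln(md))=O(d)$. In case (a) we have $T=O(d)$, so Theorem~\ref{t:query} matches Lemma~\ref{l:trace}. If the sums agree, then $T=0$, and the bound $d^{C_m}$ is the second part of Theorem~\ref{t:query}. In case (b) we have $\ell=O(\ln m)$ and $\ln m\le\sqrt{d\ln m}$, so the first part of Theorem~\ref{t:query} matches Lemma~\ref{l:major}. Case (c) follows from Lemma~\ref{l:types} and Theorem~\ref{t:poly}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ef}]
Take $W(B)=B^{-1}$. On $\cK$ this map satisfies $0\preceq W\preceq I$ and is $1$-Lipschitz in Frobenius norm. If $\det A=\det B$, then \eqref{e:kl} gives
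\[
\an{A-B,B^{-1}}=\tr(AB^{-1})-d-\ln\det(AB^{-1})\asymp\|A-B\|_F^2 .
\]
So $\cA$ is $K$-curved with $K$ depending only on $\kappa$, and Theorem~\ref{t:poly} applies. The algorithm does not need to know the common values of the trace and determinant.
\end{proof}

\section{Conclusion}

For robust sampling of Gaussian mixtures, a common covariance is far from necessary. A component can be hidden at exponential cost by rotated copies of a Gaussian with smaller Fisher information. When the Fisher informations agree, it can be hidden at cost $e^{\Theta(\sqrt{d\ln m})}$ if its spectrum is strictly majorized. In a curved family, every heavy component can be found in polynomial time.

Several questions remain. In case (b), we have not located the transition between constant $m$ and $m=d^2$. Theorem~\ref{t:main} leaves out the degenerate sets in which one spectrum is a convex combination of the others but none is strictly majorized within $\conv\cS$. We do not know whether the degree of the polynomial in Theorem~\ref{t:ef} must grow with $\kappa$. It would also be interesting to obtain that theorem from a Markov chain.

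\appendix
\section{Calculations on Gaussian distributions}\label{s:calc}

\subsection{Concentration and change of measure}

The first lemma is the Gaussian case of the Hanson--Wright inequality \cite{HaWr}, with a linear term.

\begin{lem}\label{l:quad}
Let $x\sim N(\mu,\Sigma)$ with $\Sigma\preceq\sigma I$. Let $X$ be a polynomial of degree at most two with Hessian $H$. Suppose that $\|H\|_{\rm op}\le\beta$ and $\sigma^2\|H\|_F^2+\sigma|\nabla X(\mu)|^2\le V$. Then
\[
\ln\E e^{\lambda(X-\E X)}\le\lambda^2V\qquad\text{for }|\lambda|\le\frac1{2\sigma\beta}.
\]
Consequently, each of $\pm(X-\E X)$ exceeds $2\sqrt{Vt}+2\sigma\beta t$ with probability at most $e^{-t}$.
\end{lem}

\begin{proof}
After diagonalizing, $X-\E X=\sum_k(\frac12\alpha_k(g_k^2-1)+v_kg_k)$ with independent standard Gaussians $g_k$. Here $|\alpha_k|\le\sigma\beta$ and $\sum_k(\alpha_k^2+v_k^2)\le V$. For $|\lambda\alpha_k|\le\frac12$, the $k$th term has log-moment generating function
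\[
-\tfrac12\ln(1-\lambda\alpha_k)-\tfrac12\lambda\alpha_k+\frac{\lambda^2v_k^2}{2(1-\lambda\alpha_k)}\le\lambda^2(\alpha_k^2+v_k^2).
\]
For the tails, use Markov's inequality with $|\lambda|=\min\{\sqrt{t/V},1/(2\sigma\beta)\}$.
\end{proof}

\begin{lem}\label{l:change}
Let $\nu=N(\mu,\Sigma)$ and $\nu'=N(\mu',\Sigma')$, where $\frac s{2\kappa}I\preceq\Sigma,\Sigma'\preceq3sI$. Put
\[
\rho^2=\frac{|\mu-\mu'|^2}s+\frac{\|\Sigma-\Sigma'\|_F^2}{s^2}.
\]
For $t\ge1$ we have $\nu\{\ln\frac{d\nu}{d\nu'}>C(\rho^2+t)\}\le e^{-t}$. Moreover, $\nu(G)\ge e^{-t}$ implies $\nu'(G)\ge e^{-C'(\rho^2+t)}$.
\end{lem}

\begin{proof}
Rescale so that $s=1$. The log-likelihood ratio is a quadratic polynomial. Its mean under $\nu$ is $O(\rho^2)$, as in \eqref{e:kl}. Lemma~\ref{l:quad} applies with $V=O(\rho^2)$ and $\sigma\beta=O(1)$, and this gives the first claim. Using that claim with $t+1$ in place of $t$, we get $\nu'(G)\ge e^{-C(\rho^2+t+1)}(e^{-t}-e^{-t-1})$.
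\end{proof}

\subsection{A small-ball estimate}

\begin{lem}\label{l:ball}
Let $d\ge2$ and $g\sim N(0,I_d)$. Let $H_1,\dots,H_m$ be traceless symmetric matrices with operator norm at most $\kappa$. Then
\[
\Pj\big(|g^\top H_jg|\le C_m\ln d\text{ for all }j\big)\ge d^{-C_m}.
\]
\end{lem}

\begin{proof}
By scaling, assume that the operator norms are at most $1$. Apply an orthogonal transformation of $\R^m$ to the tuple $(H_j)$ so that the matrices become orthogonal for $\an{\cdot,\cdot}$. This preserves the Euclidean norm of $(g^\top H_jg)_j$, and the new matrices are traceless with operator norm at most $\sqrt m$. Let $L\ge1$ be a constant depending on $m$, to be chosen, and let $\mathcal J=\{j:\|H_j\|_F\ge L\}$.

Suppose that $\mathcal J$ is nonempty, and let $\varphi$ be the characteristic function of $Z=(g^\top H_jg/\|H_j\|_F)_{j\in\mathcal J}$. For $\xi\in\R^{\mathcal J}$, the eigenvalues $\alpha_k$ of $\sum_j\xi_jH_j/\|H_j\|_F$ satisfy
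\[
\sum_k\alpha_k=0,\qquad\sum_k\alpha_k^2=|\xi|^2,\qquad|\alpha_k|\le\eta|\xi|,\quad\text{where }\eta=m/L .
\]
We have $\varphi(\xi)=\prod_k(1-2\mathrm i\alpha_k)^{-1/2}$. For $\eta|\xi|\le\frac14$ this equals $\exp(-|\xi|^2+O(\eta|\xi|^3))$. For all $\xi$, concavity of the logarithm gives
\[
|\varphi(\xi)|=\prod_k(1+4\alpha_k^2)^{-1/4}\le(1+4\eta^2|\xi|^2)^{-1/(4\eta^2)}.
\]
The right side is increasing in $\eta$, and it is integrable once $2\eta^2m<1$. By Fourier inversion and dominated convergence, the density of $Z$ tends to that of $N(0,2I)$ in the supremum norm as $\eta\to0$. The convergence is uniform in $d$ and in the matrices. So we can fix $L=L(m)$ for which this density is at least some $c_m\in(0,1)$ on $[-1,1]^{\mathcal J}$. Since $1\le\|H_j\|_F\le\sqrt{md}$ for $j\in\mathcal J$,
\[
\Pj\big(|g^\top H_jg|\le1\text{ for all }j\in\mathcal J\big)\ge c_m(md)^{-m/2}.
\]
This bound is trivially true when $\mathcal J$ is empty.

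By Lemma~\ref{l:quad}, $|g^\top H_jg|\le C(L\sqrt t+\sqrt m\,t)$ for all $j\notin\mathcal J$, outside an event of probability $2me^{-t}$. Choose $t=C_m\ln d$ so that this probability is at most half of the last lower bound. The two events then intersect in a set of probability at least $\frac12c_m(md)^{-m/2}$, which proves the lemma.
\end{proof}

\end{document}
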